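# Automatic Stability of Least Squares in High Dimensions, and Its Loss under Measured Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability-guaranteed estimators are needed because the least squares (LS) estimate of a stable transition matrix can be unstable. Known error bounds exclude this only after about $n/(\text{stability margin})$ samples, where $n$ is the state dimension. We show that, without inputs, stability arrives much earlier. For Gaussian linear processes with fixed bounds on memory and conditioning, LS is stable with probability exponentially close to one as soon as the record length is $T\ge(1+\delta)n$. The fitted model need not be correct. For $n$ modes with a common pole $\alpha$, the threshold is $n+\sqrt n/(1-\alpha)$, up to a factor $\sqrt{\log n}$. A measured white input destroys the effect: a positive fraction of the LS poles then stays unstable until $T$ is of order $n/(1-\alpha)$.

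## 1 Introduction

A linear state space model may be driven by noise alone (N-SS), or by noise together with a measured input (IO-SS). In both cases, subspace identification ends with a least squares regression for the transition matrix. The result may be unstable even when the system is stable.

Rong and Solo [1] give a closed-form remedy and run it on systems with up to 1024 states. Their theory keeps the dimension fixed. They also observe that stabilization methods pass easily from IO-SS to N-SS, but not in the other direction. This leaves two questions. When does a high-dimensional LS estimate need stabilizing? Is there a real difference between the two model classes?

For N-SS models, stable estimators go back to Whittle [2]. Later ones use semidefinite programming [3], Riccati equations [4] or correlation matrices [1]. The guarantees for LS itself come from the error bounds of Simchowitz et al. [5], Sarkar and Rakhlin [6], and Jedra and Proutiere [7]. When the transition matrix is $\alpha$ times an orthogonal matrix, the sharpest of these gives stability for $T\ge Cn/(1-\alpha)$. That route cannot go further, since with fewer samples no estimator is uniformly accurate to within the margin $1-\alpha$ on this class [5].

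There is also related spectral theory. Bose and Hachem [8] and Yao and Yuan [9] find limiting eigenvalue distributions for lagged covariance matrices of white noise. Bykhovskaya and Gorin [10] study canonical correlations in large autoregressions. These results do not locate the largest LS pole.

For IO-SS models, stability has been enforced by data augmentation [11], regularization [12] and constrained optimization [13]. Söderström and Stoica [14] show that an undermodelled LS fit can be unstable even with infinite data. Regalia and Stoica [15] exclude this for autoregressive inputs of low order.

In this paper we study the regression step, with the state sequence taken as given. Section 2 states the models, Section 3 reviews the probability bounds we use, and Section 4 reduces stability to a scalar test. We then prove the following.

1. In Section 5, N-SS least squares is stable for $T\ge(1+\delta)n$, with a margin and a resolvent bound that do not depend on $n$ (Result IV).
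2. In Section 6.2, for $A=\alpha I$, the N-SS threshold is $n+\sqrt n/(1-\alpha)$, up to a factor $\sqrt{\log n}$ (Result VI).
3. In Section 6.3, for the same system with a white input and noise-to-signal ratio $s$, the IO-SS threshold is $n+sn/(1-\alpha)$ (Result VII).

We use the following notation. $M'$ is the transpose, also for complex $M$, and $M^*$ is the conjugate transpose. $\rho(M)$, $\|M\|$ and $\|M\|_F$ are the spectral radius, spectral norm and Frobenius norm. $|x|$ is the Euclidean norm and $\Phi$ is the standard normal distribution function. Unless stated otherwise, $c,C$ are positive absolute constants that may change from line to line.

## 2 State Space Models and Least Squares

Given states $x_0,\dots,x_T\in\mathbb R^n$, put
$$X_0=[x_0,\dots,x_{T-1}],\qquad X_1=[x_1,\dots,x_T],\qquad V=X_0X_0',\qquad \Pi=I-X_0'V^{-1}X_0 .$$
The N-SS least squares estimator is
$$\hat A_N=X_1X_0'V^{-1}.$$
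If inputs $U=[u_0,\dots,u_{T-1}]$ are measured, the IO-SS least squares estimator $(\hat A_{IO},\hat B)$ minimizes $\|X_1-AX_0-BU\|_F$.

Our general theorem uses the following assumption.

**Assumption A1. Fading memory.** The state is $x_t=\sum_{r\ge0}\Psi_r\epsilon_{t-r}$, where the $\epsilon_t$, $t\in\mathbb Z$, are iid $N(0,I_d)$ and $d\le T$. For some $\tau\ge2$:

- $\|\Psi_r\|\le\tau e^{-r/\tau}$ for all $r$;
- $\operatorname{Var}(a'x_t\mid a'x_j,\ j<t)\ge1/\tau$ for every unit vector $a\in\mathbb R^n$.

**Remarks 1.**

(i) The eigenvalues of $\hat A_N$ do not depend on the state basis, so A1 need only hold in some basis.

(ii) Let $x_t$ be a stationary Gaussian VAR(1) whose largest lag-one canonical correlation is $\sigma<1$. In the basis where $x_t$ has covariance $I$, we have $\|A\|=\sigma$ and the noise covariance is $I-AA'$. So A1 holds with $\tau=2/(1-\sigma)$.

(iii) A1 does not require a Markov state. Suppose a process satisfies the first condition with parameter $\tau_0$ and has spectral density at least $I/\tau_0$. Its stack of $p$ lags then satisfies A1 with $\tau$ depending only on $\tau_0,p$. This follows from the Kolmogorov–Szegő formula, because every coefficient of a polynomial of degree below $p$ is at most $2^p$ times its Mahler measure. Thus LS fits of VAR($p$) models are covered.

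To find thresholds near the unit circle we use a benchmark system.

**Assumption A2. Common pole.** $x_0=0$ and $x_{t+1}=\alpha x_t+e_t$, where $0\le\alpha\le1$ and the $e_t$ are iid $N(0,I_n)$.

**Assumption A3. Common pole with input.** $x_0=0$ and $x_{t+1}=\alpha x_t+u_t+w_t$, where $0\le\alpha\le1$. The $u_t\sim N(0,I_n)$ and $w_t\sim N(0,s^2I_n)$ are all independent, $s>0$, and $u_t$ is measured.

The input in A3 is the simplest of the VAR(1) inputs used in [1]. After rescaling, the state in A3 obeys A2.

## 3 Review of Gaussian and Martingale Bounds

**Theorem 1** [16, 17]. Let $p\le q$ and let $\Gamma$ be a $p\times q$ matrix of iid standard normal variables.

(a) If $\xi$ is Gaussian with covariance at most $\sigma^2I$ and $F$ is real and $L$-Lipschitz, then $P(|F(\xi)-\mathbb EF(\xi)|\ge y)\le2e^{-y^2/(2L^2\sigma^2)}$.

(b) With probability at least $1-2e^{-y^2/2}$, all $p$ singular values of $\Gamma$ are within $\sqrt p+y$ of $\sqrt q$.

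(c) For fixed $B$, $\mathbb E\|\Gamma B\|\le C(\|B\|_F+\sqrt p\,\|B\|)$.

(d) A centred Gaussian $p\times q$ matrix whose entries have joint covariance at most $\sigma^2I$ has norm at most $C\sigma\sqrt q$, with probability at least $1-e^{-q}$.

**Theorem 2** [18]. Let $x_t\in\mathbb R^n$ be $\mathcal F_t$-measurable. Let $\eta_t$ be $\mathcal F_{t+1}$-measurable and standard normal given $\mathcal F_t$. For $\lambda>0$, with probability at least $1-\beta$,
$$\Big|(V+\lambda I)^{-1/2}\sum_{t<T}x_t\eta_t\Big|^2\le\log\det(I+V/\lambda)+2\log(1/\beta).$$

## 4 A Scalar Stability Test

The Yule–Walker estimator is always stable, and LS differs from it by a rank-one term. We reduce the effect of that term to the zeros of a scalar function, as is usual for outliers of random matrices [19].

Fix a complex $\zeta$ with $|\zeta|\le1$. Let $\mathcal X_t=[x_0,\dots,x_t]$ and let $J$ be the lower shift matrix. Define
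$$N_t=\mathcal X_t(I-\zeta J)\mathcal X_t'=\sum_{j\le t}x_jx_j'-\zeta\sum_{j<t}x_{j+1}x_j',$$
$$d_j=x_j-\zeta x_{j+1},\qquad D_t=[d_0,\dots,d_{t-1}].$$
When $N_t$ is invertible, put
$$G_t=N_t^{-1},\qquad v_t'=x_t'G_t,\qquad \tilde v_t=G_tx_t,\qquad f_t=1-x_t'G_tx_t .$$

**Result I.** Suppose $D_tD_t^*\ge\lambda I$ with $\lambda>0$.

(a) $N_t$ is invertible and $\|G_t\|\le2/\lambda$. Also $|f_t|^2+\lambda|v_t|^2\le1$ and $|f_t|^2+\lambda|\tilde v_t|^2\le1$.

(b) If $t=T$ and $V$ is invertible, then $\det(I-\zeta\hat A_N)\det V=f_T\det N_T$.

(c) With $c_t=x_{t+1}-\zeta x_t$ and $\pi_t=1+c_t'G_tx_{t+1}$,
$$v_{t+1}'=\zeta v_t'+f_{t+1}\,c_t'G_t,\tag{4.1}$$
$$\pi_tf_{t+1}=1-\zeta v_t'x_{t+1}.\tag{4.2}$$

*Proof.* (a) Expanding gives the classical identity behind Yule–Walker stability:
$$N_t+N_t^*=D_tD_t^*+x_tx_t'+x_0x_0'+(1-|\zeta|^2)\sum_{j=1}^tx_jx_j'.\tag{4.3}$$
This gives the bound on $G_t$. Evaluating the quadratic form at $\tilde v_t$ gives
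$$2\operatorname{Re}(1-f_t)\ge\lambda|\tilde v_t|^2+|1-f_t|^2,$$
which is the bound on $\tilde v_t$. For $v_t$, evaluate at its complex conjugate.

(b) Take determinants in $(I-\zeta\hat A_N)V=N_T-x_Tx_T'$.

(c) The hypothesis also holds at $t+1$, and $N_{t+1}=N_t+x_{t+1}c_t'$. Hence
$$v_{t+1}'N_t=x_{t+1}'-(1-f_{t+1})c_t'=\zeta x_t'+f_{t+1}c_t',$$
which is (4.1). The Sherman–Morrison formula gives $\pi_t(1-f_{t+1})=x_{t+1}'G_tx_{t+1}$, which is (4.2). $\square$

**Remark 2.** When the hypothesis holds for every $|\zeta|\le 1$, $\hat A_N$ is stable exactly when $f_T$ has no zero in the closed unit disc. Equation (4.1) shows why a zero cannot persist. While $f_t$ is near zero, $v_t$ is frozen up to the factor $\zeta$, and yet $v_t'x_t$ stays near one. This is impossible for a process that forgets its past. We will show that concentration forces a likely zero to persist.

## 5 Stability Analysis without Inputs

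Throughout this section A1 holds and $T\ge(1+\delta)n$, with $0<\delta\le1$. The letter $K$ denotes a number $\tau^C$, where $C$ depends only on $\delta$ and may change from line to line. We assume that $T$ exceeds a sufficiently large such $K$, since otherwise Result IV is vacuous. Put
$$T_0=\lceil T(1+\delta/2)/(1+\delta)\rceil .$$

### 5.1 Preliminary Results

For $T_0\le t\le T$, call an $n\times(t+1)$ data matrix *good* if its norm is at most $K_0\sqrt T$ and
$$D_{T_0}D_{T_0}^*\ge(T/K_0)I\qquad\text{for all }|\zeta|\le1.$$
If $\mathcal X_T$ is good, so is every $\mathcal X_t$ with $t\ge T_0$, and Result I applies with $\lambda=T/K_0$.

**Result II.** There is a $K_0$ of the form $\tau^C$ such that $\mathcal X_T$ is good with probability at least $1-2e^{-T/4}$.

*Proof.* The entries of $\mathcal X_T$ have joint covariance at most $(\sum_r\|\Psi_r\|)^2I\le KI$. So Theorem 1(d) gives the norm bound.

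Let $\ell=T_0-1$. Let $W(\zeta)$ be the real $n\times\ell$ matrix with columns
$$d_j-\bar\zeta d_{j+1}=x_j-2\operatorname{Re}(\zeta)x_{j+1}+|\zeta|^2x_{j+2},\qquad0\le j<\ell .$$
Its least singular value is at most twice that of $D_{T_0}$.

Fix $\zeta$ and a real unit vector $a$. The function $\log|1-\zeta e^{i\omega}|$ has mean zero. By the Kolmogorov–Szegő formula, the stationary sequence $a'(d_j-\bar\zeta d_{j+1})$ therefore has the same innovation variance as $a'x_j$. So $a'W(\zeta)$ has density at most $(\tau/2\pi)^{\ell/2}$, and
$$P\big(|a'W(\zeta)|\le\eta\sqrt\ell\big)\le(\eta\sqrt{e\tau})^\ell .$$

Under the norm bound, the map $(a,\zeta)\mapsto a'W(\zeta)$ is $K\sqrt T$-Lipschitz. Take a net of mesh $\eta/K$, with at most $(K/\eta)^{n+2}$ points. It shows that $|a'W(\zeta)|\ge\eta\sqrt\ell/2$ for all $a,\zeta$, except with probability
$$e^{-T}+(K/\eta)^{n+2}(K\eta)^\ell .$$
Since $\ell\ge(1+\delta/4)(n+2)$, a choice $\eta=\tau^{-C}$ makes the second term at most $e^{-\ell}$. $\square$

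**Result III.** For each $|\zeta|\le1$ there are deterministic numbers $\mu_t$, $T_0\le t\le T$, such that

(a) $P(\mathcal X_t\text{ is good and }|f_t-\mu_t|>y)\le4e^{-y^2T/K}$;

(b) $|\mu_{t+1}-\mu_t|\le K/\sqrt T$.

*Proof.* (a) Let $X,Y$ be good matrices, possibly of different lengths, with last columns $x,y$. The resolvent identity gives
$$f(X)-f(Y)=\big(v(X)+\tilde v(Y)\big)'(y-x)+v(X)'\big(N(X)-N(Y)\big)\tilde v(Y).\tag{5.1}$$
For equal lengths, $\|N(X)-N(Y)\|\le K\sqrt T\|X-Y\|$. By Result I(a), $f$ is therefore $K/\sqrt T$-Lipschitz on the good set. Extend its real and imaginary parts to all matrices with the same Lipschitz constant. Let $\mu_t$ be the mean of the extension, and apply Theorem 1(a).

(b) We couple records of consecutive lengths by deleting one innovation at a random time. Choose $j$ uniformly from $\{0,\dots,t-1\}$, independently of the data. Let $y_i$ be the process driven by the innovations with $\epsilon_{j+1}$ deleted. Then $Y=[y_0,\dots,y_t]$ has the law of $\mathcal X_t$. We have $y_i=x_i$ for $i\le j$, and for $m\ge1$,
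$$y_{j+m}=x_{j+m+1}+\Delta_{j,m},\qquad \Delta_{j,m}=\sum_{r\ge m}\Psi_r(\epsilon_{j+m-r}-\epsilon_{j+m+1-r}).$$
Let $\Delta_m=[\Delta_{0,m},\dots,\Delta_{t-1,m}]$. Since $d\le T$, Theorem 1(c) gives $\mathbb E\|\Delta_m\|\le C\sqrt T\sum_{r\ge m}\|\Psi_r\|$. So, with probability at least $9/10$,
$$\sum_{m\ge1}\|\Delta_m\|\le K\sqrt T.\tag{5.2}$$

Write $X=\mathcal X_{t+1}$, and let $X^\circ$ be $X$ without the column $x_{j+1}$. Put $\Delta^\circ=Y-X^\circ$. Then
$$N(X^\circ)-N(X)=-x_{j+1}x_{j+1}'+\zeta\,(x_{j+1}x_j'+x_{j+2}x_{j+1}'-x_{j+2}x_j'),$$
$$N(Y)-N(X^\circ)=\Delta^\circ(I-\zeta J)Y'+X^\circ(I-\zeta J)(\Delta^\circ)'.$$
Let $v=v(X)$. Put $q_i=|v'x_i|$ for $i\le t+1$, and $q_i=0$ afterwards. If $X$ and $Y$ are good, then $|v'(N(Y)-N(X))|+|y_t-x_{t+1}|$ is at most
$$R_j=K\sqrt T\Big(q_{j+1}+q_{j+2}+\sum_m|v'\Delta_{j,m}|\Big)+\sum_m(q_{j+m+1}+q_{j+m+2})\|\Delta_m\|+\|\Delta_{t-j}\|.$$

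For good $X$, Result I(a) gives
$$\sum_iq_i^2\le K,\qquad\sum_j|v'\Delta_{j,m}|^2\le K\|\Delta_m\|^2/T .$$
Use Cauchy–Schwarz, (5.2) and $t\ge T/2$. The average of $R_j$ over $j$ is then at most $K$. Hence, after enlarging $K$, $R_j\le K$ for nine tenths of the indices $j$. For these indices, (5.1) gives $|f(X)-f(Y)|\le K/\sqrt T$ whenever $Y$ is good.

By (a) and Result II, with probability at least $9/10$ both matrices are good and
$$|f(X)-\mu_{t+1}|+|f(Y)-\mu_t|\le K/\sqrt T.$$
All these events occur together with positive probability, which proves (b). $\square$

### 5.2 $\hat A_N$ Stability

We can now prove the main theorem.

**Result IV. Automatic stability.** For each $\delta\in(0,1]$ there is a constant $C=C(\delta)$ with the following property. If A1 holds and $T\ge(1+\delta)n$, then with probability at least $1-\tau^C\exp(-T/\tau^C)$,
$$\rho(\hat A_N)\le1-\tau^{-C}\qquad\text{and}\qquad\sup_{|z|\ge1}\|(zI-\hat A_N)^{-1}\|\le\tau^C .$$

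*Proof.* Fix $\zeta$. We first bound $|\mu_T|$ from below. For $k\le T-T_0$, iterate (4.1) and multiply by $x_T$ to get
$$1-f_T=\zeta^kv_{T-k}'x_T+\sum_{t=T-k}^{T-1}\zeta^{T-1-t}f_{t+1}\,c_t'G_tx_T.\tag{5.3}$$
On the good event, $|c_t'G_tx_T|\le4K_0^3$ and $|v_{T-k}|^2\le K_0/T$.

Split $x_T=\sum_r\Psi_r\epsilon_{T-r}$ into the terms with $r\ge k$ and those with $r<k$. The first part has expected norm at most $2\tau^2e^{-k/\tau}\sqrt T$. The second is independent of $\mathcal X_{T-k}$ and has covariance at most $KI$. Take $k=\lceil C\tau\log\tau\rceil$ with $C$ large. Then $|v_{T-k}'x_T|\le1/2$ with probability at least $3/4$.

By Results II and III, with probability at least $3/4$ the data are good and $|f_t-\mu_T|\le K/\sqrt T$ for all $T-k<t\le T$. On the intersection of these two events, (5.3) gives
$$\tfrac12\le(1+4kK_0^3)\big(|\mu_T|+K/\sqrt T\big).$$
Since $T$ is large, $|\mu_T|\ge1/K_1$, where $K_1=4(1+4kK_0^3)$ does not depend on $\zeta$.

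On the good event, the derivative $\partial f_T/\partial\zeta=-v_T'X_1X_0'\tilde v_T$ is bounded by $K$. Apply Result III(a) with $y=1/(4K_1)$ on a sufficiently fine net of the unit disc, having at most $K$ points. With probability at least $1-Ke^{-T/K}$, we obtain $|f_T|\ge1/(2K_1)$ on the whole disc.

Goodness at $\zeta=0$ makes $V$ invertible. Therefore
$$(I-\zeta\hat A_N)^{-1}=V(N_T-x_Tx_T')^{-1}=V\big(G_T+\tilde v_Tv_T'/f_T\big)$$
exists and has norm at most $K$ for all $|\zeta|\le1$. This is the resolvent bound. It also keeps every eigenvalue at distance at least $1/K$ from the set $\{|z|\ge1\}$. $\square$

**Remark 3.** A record of length $(1+\delta)n+\tau^C\log(\tau/\beta)$ thus gives stability with probability $1-\beta$. Dimension and memory enter as a sum, whereas in the error bounds they enter as a product.

## 6 Analysis near the Unit Circle

Throughout this section,
$$g=n/T,\qquad h=g+1-\alpha,\qquad E=[e_0,\dots,e_{T-1}].$$
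We may assume that $n$ is large, since otherwise the probability bounds are vacuous.

### 6.1 Preliminary Results

**Result V.** Under A2, if $T\ge Cn$, the following hold with probability at least $1-Ce^{-cn}$.

(a) $V\ge c(T/h)I$ and $\det V\le(CT/h)^n$.

(b) $\|EX_0'V^{-1/2}\|\le C\sqrt n$, and hence $\|\hat A_N-\alpha I\|\le C\sqrt{gh}$.

(c) $\|E\Pi E'-TI\|\le CT\sqrt g$.

*Proof.* (a) The rows of $[x_1,\dots,x_{T-1}]$ are iid $N(0,\Sigma)$. With $y_0=0$, the quadratic form of $\Sigma^{-1}$ is
$$\sum_{t=1}^{T-1}(y_t-\alpha y_{t-1})^2=\alpha\sum_{t=1}^{T-1}(y_t-y_{t-1})^2+(1-\alpha)^2\sum_{t=1}^{T-1}y_t^2+\alpha(1-\alpha)y_{T-1}^2 .$$
The sum of squared differences has eigenvalues $4\sin^2\frac{(2j-1)\pi}{4T-2}$. By interlacing, the $j$-th largest eigenvalue $\lambda_j$ of $\Sigma$ is within constant factors of $((1-\alpha)^2+j^2/T^2)^{-1}$.

Now $V$ has the law of $\sum_j\lambda_j\omega_j\omega_j'$, with iid standard normal vectors $\omega_j$. Keep only the first $\ell=\min(T-1,\lceil4hT\rceil)\ge4n$ terms. Theorem 1(b) gives $V\ge c\ell\lambda_\ell I\ge c(T/h)I$.

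By Cauchy–Binet, $\mathbb E\det V$ is $n!$ times the $n$-th elementary symmetric function of the $\lambda_j$. So
$$\mathbb E\det V\le n!\,(gh)^{-n}\prod_j(1+gh\lambda_j).$$
If $1-\alpha\le g$, the logarithm of the product is at most $\sum_j\log(1+Cn^2/j^2)\le Cn$. Otherwise it is at most $gh\sum_j\lambda_j\le CghT/(1-\alpha)\le Cn$. Markov's inequality completes (a).

(b) Apply Theorem 2 with $\lambda=T/h$, $\beta=e^{-3n}$ and $\eta_t=a'e_t$. Let $a$ range over a $1/2$-net of the sphere with at most $5^n$ points. By (a), $V+\lambda I\le CV$ and $\log\det(I+V/\lambda)\le Cn$. This gives the first bound. The second follows from $\hat A_N-\alpha I=EX_0'V^{-1}$.

(c) Use (b) and Theorem 1(b) in $E\Pi E'=EE'-EX_0'V^{-1}X_0E'$. $\square$

### 6.2 $\hat A_N$ Threshold

**Result VI. The square root law.** Assume A2.

(a) There is an absolute constant $C_0$ such that, if
$$T\ge C_0\Big(n+\frac{\sqrt{n\log n}}{1-\alpha}\Big),$$
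then $\hat A_N$ is stable with probability at least $1-C/n$.

(b) Let $n\to\infty$ and $T/n\to\infty$, with $T(1-\alpha)\le a\sqrt n$ for a fixed $a\ge0$. Then
$$\liminf P(\hat A_N\text{ has a real eigenvalue greater than }1)\ge\Phi(-Ca).$$

*Proof.* By Result V(b), $\hat A_N$ is stable when $1-\alpha$ exceeds a large multiple of $g$. So assume $1-\alpha\le Cg$. By the same bound, the reciprocal of any unstable eigenvalue lies in
$$\Omega=\{\zeta:\ |\zeta|\le1,\ |1-\zeta|\le Cg\}.$$
The constants below do not depend on $C_0$, so we may take $g$ as small as needed.

Put
$$k=\lceil1/g\rceil,\qquad L=\lceil C\log n\rceil,\qquad t_0=T-2Lk,\qquad t_1=T-Lk,\qquad y=\sqrt{(\log n)/n}.$$
For large $n$ we have $t_0\ge T/2$. Condition on the data up to $t_0$, and suppose that they satisfy Result V. Fix $\zeta\in\Omega$, and write
$$b=1-\zeta\alpha,\qquad\gamma_t=\operatorname{tr}G_t,\qquad\gamma=\gamma_{t_0}.$$

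*Step 1: Resolvent bounds.* For the record ending at $t_0$, we have $D_{t_0}=bX_0-\zeta E$. Hence $D_{t_0}D_{t_0}^*\ge|\zeta|^2E\Pi E'\ge cTI$. By Result I, for all $t\ge t_0$,
$$|f_t|\le1,\qquad\|G_t\|\le C/T,\qquad|v_t|,|\tilde v_t|\le C/\sqrt T,\qquad|\gamma_t|\le Cg.\tag{6.1}$$

For the same record, Result V(a) shows that at least half the eigenvalues of $V$ are at most $CT/g$. Also $N_{t_0}=(I-\zeta\hat A_N)V+x_{t_0}x_{t_0}'$ and $\|I-\zeta\hat A_N\|\le Cg$. So at least $n/2-1$ singular values of $N_{t_0}$ are at most $CT$. Using $G+G^*=G^*(N+N^*)G$, we obtain
$$\operatorname{Re}\gamma\ge cT\|G_{t_0}\|_F^2\ge cg.\tag{6.2}$$

*Step 2: A scalar recursion.* Define
$$p(f)=1-\zeta\alpha(1-f),\qquad q(f)=p(f)+\alpha^2(1-f)+\gamma,\qquad\varphi=p/q,$$
$$\xi_t=-\zeta v_t'e_t,\qquad\eta_t=(\alpha-\zeta)v_t'e_t+\alpha\tilde v_t'e_t+e_t'G_te_t-\gamma_t .$$
Substituting $x_{t+1}=\alpha x_t+e_t$ in (4.2) gives
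$$\pi_t=q(f_t)+\eta_t+\gamma_t-\gamma,\qquad\pi_tf_{t+1}=p(f_t)+\xi_t .$$
On the unit disc, $q=1+O(g)$. Thus
$$f_{t+1}-\varphi(f_t)=\frac{\xi_t-f_{t+1}(\eta_t+\gamma_t-\gamma)}{q(f_t)} .$$
Substitute this identity once into its own right side and use $|f_{t+1}|\le1$. We get
$$f_{t+1}=\varphi(f_t)+m_t+r_t,\qquad m_t=\frac{\xi_t-\varphi(f_t)\eta_t}{q(f_t)},\qquad|r_t|\le C\big(|\xi_t|^2+|\eta_t|^2+|\gamma_t-\gamma|\big).\tag{6.3}$$

*Step 3: The random terms.* Divide $[t_0,T]$ into $2L$ blocks of length $k$. Given the past, the real and imaginary parts of $m_t$ have the form
$$\beta'e_t+e_t'Qe_t-\operatorname{tr}Q,\qquad|\beta|+\|Q\|_F\le C/\sqrt T,\qquad\|Q\|\le C/T.$$
Their conditional moment generating functions are at most $\exp(C\theta^2/T)$ for $|\theta|\le cT$. Since $k/T\le2/n$, the exponential maximal inequality bounds every partial sum of the $m_t$ within a block by $Cy$, except with probability $n^{-11}$.

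For $r_t$ we use the $L^j$ norm $\|\cdot\|_j$, with $j$ fixed. By (6.1), $\|\xi_t\|_j+\|\eta_t\|_j\le C_j/\sqrt T$. The Sherman–Morrison formula gives
$$\gamma_{t+1}-\gamma_t=-c_t'G_t^2x_{t+1}-(\pi_t-1)(\gamma_{t+1}-\gamma_t).\tag{6.4}$$
Expand using $c_t=(\alpha-\zeta)x_t+e_t$. Then $c_t'G_t^2x_{t+1}$ equals the martingale difference $\alpha e_t'G_t\tilde v_t$, of size $O(T^{-3/2})$, plus a term of size $O(g/T)$. These sizes hold in every fixed $L^j$.

Next, $\|\pi_t-1\|_j\le C_j(g+T^{-1/2})$. Also $|\gamma_{t+1}-\gamma_t|\le C/T$, because $G_{t+1}-G_t$ has rank one. So (6.4) gives $\|\gamma_{t+1}-\gamma_t\|_j\le C_j(g+T^{-1/2})/T$. By Hölder's inequality, the last term of (6.4) is then of size $O((g+T^{-1/2})^2/T)=O(g/T)$.

Burkholder's inequality now yields $\|\gamma_t-\gamma\|_j\le C_jL/T$. So the sum of $|r_t|$ over a block has $L^j$ norm at most $C_jL/n$. Take $j$ large and apply Markov's inequality. With probability at least $1-n^{-10}$, every partial sum of $m_t+r_t$ within a block is at most $Cy$ in modulus.

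*Step 4: Contraction.* On the unit disc,
$$\varphi(f)-f=\frac{b(1-f)-f\,(q(f)-1)}{q(f)}$$
is $Cg$-Lipschitz. Put $q_0=q-\gamma$. Direct expansion gives
$$|q_0|^2-|p|^2=\alpha^2\big[2\operatorname{Re}(1-f)+(\alpha^2-2\alpha\operatorname{Re}\zeta)|1-f|^2\big]\ge\alpha^2(1-|f|^2).$$
By (6.2), $|q|^2-|q_0|^2\ge cg$. Hence
$$1-|\varphi(f)|^2\ge(1-Cg)(1-|f|^2)+cg .$$

So $\varphi$ preserves the closed disc. Its $k$-th iterate $\psi$ maps that disc into an open disc of radius $r<1$, where $r$ is absolute. By the Schwarz–Pick lemma, $\psi$ contracts the hyperbolic metric by the factor $r$. Its unique fixed point $f_*$ is also fixed by $\varphi$, since the two maps commute.

Step 3 and Gronwall's inequality give $|f_{t+k}-\psi(f_t)|\le Cy$ on each block. The hyperbolic and Euclidean metrics are equivalent on the disc of radius $(1+r)/2$. Choose the constant in $L$ so that $r^L\le1/n$. Then, with probability at least $1-n^{-10}$,
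$$|f_t-f_*|\le Cy\qquad\text{for }t_1\le t\le T.\tag{6.5}$$

*Step 5: Proof of (a).* We have $|\varphi(0)|\ge|b|/2\ge(1-\alpha)/2$. The function $\varphi(f)-f$ is $Cg$-Lipschitz and vanishes at $f_*$. Therefore
$$|f_*|\ge c(1-\alpha)/g\ge cC_0\,y .$$
For large $C_0$, (6.5) gives $|f_T(\zeta)|\ge y$.

By Markov's inequality, $\|\mathcal X_T\|_F^2\le n^2T^2$ with probability at least $1-1/n$. In that case $|\partial f_T/\partial\zeta|\le Cn^3/g$ on $\Omega$. Take a net of $\Omega$ of mesh $gn^{-4}$, with at most $Cn^8$ points. A union bound shows that $f_T$ has no zero in $\Omega$, with probability at least $1-C/n$. Result I(b) gives (a).

*Step 6: Proof of (b).* Take $\zeta=1$, so that all quantities are real and $b=1-\alpha\le ag/\sqrt n$. The fixed point equation gives $|f_*|\le Cb/g$. So (6.5) gives $|f_t|\le Cy$ for $t\ge t_1$, with probability tending to one.

We have $\varphi(f)=(f+b)/(1+\gamma)+O(b|f|+b^2)$. On the predictable event $|f_t|\le Cy$, the martingale difference $m_t+v_t'e_t/(1+\gamma)$ has conditional variance $O(y^2/T)$. Iterating (6.3) from $t_1$, and using the bound on $r_t$ from Step 3, gives
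$$f_T=\frac b\gamma-\sum_{t=t_1}^{T-1}(1+\gamma)^{t-T}v_t'e_t+o_p(n^{-1/2}).\tag{6.6}$$

Since $x_0=0$, (4.3) gives $|D_t'v_t|^2=1-f_t^2$. If $b>0$, then $\operatorname{tr}\Sigma\le T/b$ and $\|\Sigma\|\le b^{-2}$, so Theorem 1(c) gives
$$\|bX_0\|=O_p(\sqrt{Tb}+\sqrt n)=o_p(\sqrt T).$$
Thus $D_tD_t'/T\to I$ in probability at $t=t_0$ and at $t=T$. By monotonicity the convergence is uniform between them. Hence $T|v_t|^2\to1$ uniformly for $t\ge t_1$.

The variables $v_t'e_t/|v_t|$ are iid standard normal and independent of the data up to $t_0$. Up to $o_p(n^{-1/2})$, the sum in (6.6) is therefore conditionally normal, with mean zero and variance $(1+o(1))/(2\gamma T)$. Since $cg\le\gamma\le Cg$, we have $b\sqrt{2T/\gamma}\le Ca$, and so
$$P(f_T<0)\ge\Phi(-Ca)-o(1).$$

By (4.3), $\det N_T>0$. So $f_T<0$ implies $\det(I-\hat A_N)<0$, which forces a real eigenvalue greater than one. $\square$

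### 6.3 $\hat A_{IO}$ Threshold

**Result VII. Instability caused by a measured input.** There are absolute constants $c,C$ such that the following holds under A3, whenever $s\le c$ and $T\ge Cn$. With probability at least $1-C/n$:

(a) if $T(1-\alpha)\ge Csn$, then $\hat A_{IO}$ is stable;

(b) if $T(1-\alpha)\le csn$, then at least $cn$ eigenvalues of $\hat A_{IO}$ have real part at least $1+csn/T$.

*Proof.* The vectors
$$e_t=\frac{u_t+w_t}{\sqrt{1+s^2}},\qquad z_t=\frac{su_t-w_t/s}{\sqrt{1+s^2}}$$
are independent and standard normal. Multiplying the states or the inputs by a scalar leaves $\hat A_{IO}$ unchanged. So we may assume that A2 holds and $U=E+sZ$, where $Z=[z_0,\dots,z_{T-1}]$.

Partial regression gives $\hat B=E\Pi U'(U\Pi U')^{-1}$ and
$$\hat A_{IO}=\alpha I+(I-\hat B)(\hat A_N-\alpha I)-s\hat B\,\Gamma V^{-1/2},\qquad\Gamma=ZX_0'V^{-1/2}.\tag{6.7}$$
Given $E$, the matrix $\Gamma$ is a standard $n\times n$ Gaussian matrix, independent of $Z\Pi$. So $\Gamma$ is independent of $(E,\hat B)$.

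We also have
$$I-\hat B=s(Z\Pi E'+sZ\Pi Z')(U\Pi U')^{-1}.$$
By Theorem 1(b) and Result V(c), for small $s$ and $g$ and with probability at least $1-Ce^{-cn}$,
$$\|Z\Pi E'\|\le C\sqrt{nT},\qquad\|Z\|\le C\sqrt T,\qquad U\Pi U'\ge cTI,\qquad\|\Gamma\|\le3\sqrt n .$$
Hence $\|I-\hat B\|\le Cs(\sqrt g+s)$.

(a) By (6.7) and Result V, $\|\hat A_{IO}-\alpha I\|\le Cs\sqrt{gh}$. This is less than $1-\alpha$ when $1-\alpha$ exceeds a large multiple of $sg$.

(b) Suppose $s\le\theta$, $\sqrt g\le\theta$ and $1-\alpha\le\theta sg$, where $\theta$ is a small constant to be chosen last. Then $g\le h\le2g$. Put
$$Y=\frac{\hat A_{IO}-I}{sg},\qquad H=\frac{\sqrt n}{g}V^{-1/2},\qquad\bar\Gamma=\frac{\Gamma}{\sqrt n}.$$
Result V(a) gives $\|H\|\le C$ and $\det H\ge c^n$. By (6.7),
$$Y=R-\hat B\bar\Gamma H,\qquad\|R\|+\|I-\hat B\|\le C\theta,$$
where $(R,\hat B,H)$ is independent of $\Gamma$.

Given such an $H$, both $\operatorname{tr}(\bar\Gamma H)$ and $\operatorname{tr}((\bar\Gamma H)^2)$ have bounded second moments, by Wick's formula. So, with probability at least $1-C/n$,
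$$\|Y\|\le C_2,\qquad|\operatorname{tr}Y|+|\operatorname{tr}Y^2|\le C\theta n.\tag{6.8}$$

For a fixed matrix $R_0$, write $|\det(\Gamma-R_0)|^2$ as the product of the squared distances of each row from the span of the earlier rows. Conditionally, these are noncentral chi-squared variables. So the product stochastically dominates a product of independent variables $\chi_1^2\cdots\chi_n^2$.

The logarithm of the latter product has mean $n\log(n/e)+O(\log n)$ and variance $O(\log n)$. The product therefore exceeds $(n/4)^n$ with probability at least $1-C/n$. Apply this with $R_0=\sqrt n\,\hat B^{-1}RH^{-1}$ to get $|\det Y|\ge c_1^n$. Neither $c_1$ nor $C_2$ depends on $\theta$.

Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $Y$. The arithmetic–geometric mean inequality gives
$$c_1^2n\le\sum_i|\nu_i|^2=2\sum_i(\operatorname{Re}\nu_i)^2-\operatorname{tr}Y^2 .$$
For small $\theta$, (6.8) now gives $\sum_i|\operatorname{Re}\nu_i|\ge c_1^2n/(4C_2)$. Since $\sum_i\operatorname{Re}\nu_i=\operatorname{tr}Y$, it also gives
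$$\sum_i\max(\operatorname{Re}\nu_i,0)\ge2c_3n$$
for an absolute $c_3>0$. Each term is at most $C_2$. So at least $c_3n/C_2$ of the eigenvalues satisfy $\operatorname{Re}\nu_i\ge c_3$. Finally, $\hat A_{IO}=I+sgY$. $\square$

**Remarks 4.**

(i) Results VI and VII apply to the same record. Suppose $s$ is small and
$$C\Big(n+\frac{\sqrt{n\log n}}{1-\alpha}\Big)\le T\le\frac{csn}{1-\alpha}.$$
With probability at least $1-C/n$, LS with the input has at least $cn$ unstable poles, while LS without the input has none. Both regressions are correctly specified.

(ii) This range includes cases with $\alpha<1$, $s$ and $T/n$ all fixed as $n\to\infty$. So the automatic stability of Result IV does not carry over to IO-SS models, even for white inputs.

(iii) The cause is the last term of (6.7). Regressing on the input adds an independent Gaussian matrix, which spreads the poles in every direction.

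## 7 Conclusions

Without inputs, and with memory and conditioning fixed, least squares is stable once the record is a fixed fraction longer than the state dimension. This holds even for misspecified models. Near the unit circle, the benchmark threshold divides $\sqrt n$, rather than $n$, by the stability margin. With a measured input the factor $n$ returns, and below that threshold a positive fraction of the poles is unstable. This proves a separation between the two model classes, and identifies a regime where stability-guaranteed estimators such as that of [1] are needed.

Several questions remain. The exponent of $\tau$ in Result IV is not optimized, and the square root law is proved only for a common pole. Result VII uses as many inputs as states. Non-Gaussian noise, and states produced by a subspace projection fitted to the same record, are not covered.

## References

[1] X. Rong and V. Solo, Stable state space subspace (S$^5$) identification, arXiv:2408.07918, 2024.

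[2] P. Whittle, On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix, *Biometrika* 50, 1963.

[3] J. Mari, P. Stoica and T. McKelvey, Vector ARMA estimation: a reliable subspace approach, *IEEE Trans. Signal Process.* 48, 2000.

[4] W. Jongeneel, T. Sutter and D. Kuhn, Efficient learning of a linear dynamical system with stability guarantees, *IEEE Trans. Automat. Control* 68, 2023.

[5] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, Learning without mixing: towards a sharp analysis of linear system identification, *COLT*, 2018.

[6] T. Sarkar and A. Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, *ICML*, 2019.

[7] Y. Jedra and A. Proutiere, Finite-time identification of stable linear systems: optimality of the least-squares estimator, arXiv:2003.07937, 2020.

[8] A. Bose and W. Hachem, Smallest singular value and limit eigenvalue distribution of a class of non-Hermitian random matrices with statistical application, *J. Multivariate Anal.* 178, 2020.

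[9] J. Yao and W. Yuan, On eigenvalue distributions of large auto-covariance matrices, arXiv:2011.09165, 2020.

[10] A. Bykhovskaya and V. Gorin, Cointegration in large VARs, *Ann. Statist.* 50, 2022.

[11] N. L. C. Chui and J. M. Maciejowski, Realization of stable models with subspace methods, *Automatica* 32, 1996.

[12] T. Van Gestel, J. A. K. Suykens, P. Van Dooren and B. De Moor, Identification of stable models in subspace identification by using regularization, *IEEE Trans. Automat. Control* 46, 2001.

[13] S. L. Lacy and D. S. Bernstein, Subspace identification with guaranteed stability using constrained optimization, *IEEE Trans. Automat. Control* 48, 2003.

[14] T. Söderström and P. Stoica, On the stability of dynamic models obtained by least-squares identification, *IEEE Trans. Automat. Control* 26, 1981.

[15] P. A. Regalia and P. Stoica, Stability of multivariable least-squares models, *IEEE Signal Process. Lett.* 2, 1995.

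[16] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, Improved algorithms for linear stochastic bandits, *NeurIPS*, 2011.

[19] T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, *Probab. Theory Related Fields* 155, 2013.
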